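# Reconciling Full Stability with Binary Comparisons: A Logistic Ranking Model of Near-Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of ranking should say how the order of some alternatives changes when others are added. Ailon showed that QuickSort with logistic comparisons gives a symmetric model in which the order of each *pair* has a law independent of the other alternatives, and whose mode is the order of the scores. This independence already fails for triples.

We construct a model in which it holds for *every* subset. The model has logistic pair probabilities and is symmetric, and correcting any inverted pair makes a ranking more likely. Like QuickSort, it can be sampled exactly from binary comparisons without knowledge of the scores. The expected number of comparisons for $n$ alternatives is $O(n\log^4 n)$, uniformly over all scores.

The model is a random utility model with dependent noise. We show that independent, identically distributed noise with logistic differences never admits an exact sampler of cost $n^{1+o(1)}$.

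## 1 Introduction

Rankings are usually explained by scores, but are often easiest to elicit through comparisons. Ailon [1] connected the two views by running QuickSort with random comparisons whose log-odds are score differences. His main theorem says that each pair is then ordered as if it had been compared in isolation, although only $O(n\log n)$ comparisons are made on average.

Score based models have a stronger property. If we perturb the scores and sort, then deleting alternatives from the result gives a correct sample for those that remain. We call this *full stability*. The difficulty is to obtain it from few comparisons, when the scores are unknown and their gaps may be arbitrarily large or small.

Theorem 4.1 gives a fully stable model with all the properties in Ailon's theorem, a stronger form of his statement about the mode, and an exact sampler using $O(n\log^4 n)$ comparisons. To our knowledge, no fully stable model with logistic pair probabilities was previously known to have an exact sampler of subquadratic cost for all scores. Our bound exceeds that of QuickSort by a factor $\log^3 n$.

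## 2 Stable Ranking in Context

**Definition 2.1** *A ranking model $\mathcal D$ on a universe $U$ assigns to each finite $V\subseteq U$ a law $\mathcal D(V)$ on the orderings of $V$.*

We write $u\prec v$ when $u$ is ranked ahead of $v$, and $\pi(u)$ for the position of $u$ in $\pi$. Throughout, $n=|V|\ge2$. Our models depend on a score function $s:U\to\mathbb R$. A *comparison* of $u$ and $v$ is an independent Bradley–Terry trial [3], which $u$ wins with probability
$$p_{uv}=1/(1+e^{s(v)-s(u)}).$$

**Thurstonian models.** These sort the utilities $s(u)+X_u$ in decreasing order, where the $X_u$ are i.i.d. [14]. Gumbel noise gives the Plackett–Luce model [9, 12, 16]. It has pair probabilities $p_{uv}$, but treats the top and the bottom of the list differently.

**The QuickSort model.** The model $\mathrm{QS}_s$ compares all items with a uniformly random pivot and recurses on both sides. By Theorem 4.1 of [1], $\Pr[u\prec v]=p_{uv}$ in every set containing $u,v$, and the mode is the order of the scores. In particular the log-odds sum to zero around each triple, which is Ailon's *pivot condition*. QuickSort makes $O(n\log n)$ expected comparisons on every tournament, transitive or not [2]. The pair identity was later applied to active learning [10, 13].

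The identity does not extend to triples. Give $a,b,c,d$ the weights $e^s=2,1,1,2$. On $\{a,b,c\}$, the order $a\prec b\prec c$ has probability $p_{ab}p_{bc}(1+2p_{ac})/3=7/27$. After adding $d$, its conditional probability is unchanged unless $d$ is the first pivot and separates the triple. As a pivot, $d$ keeps the triple together with probability $5/18$. It separates the triple and leads to $a\prec b\prec c$ with probability $5/27$. The new probability is
$$\frac34\cdot\frac7{27}+\frac14\Big(\frac5{18}\cdot\frac7{27}+\frac5{27}\Big)=\frac{503}{1944}\ne\frac7{27}.$$

**Exact sampling from comparisons.** Producing new coins from coins of unknown bias is the Bernoulli factory problem [8, 11]. We use the Bernoulli race of Dughmi et al. [6].

Fotakis, Kalavasis and Tzamos [7] sample one exact Luce winner from passively observed comparisons. They use preliminary estimates to improve speed without affecting correctness, and so do we. Their procedure for three alternatives is the addition rule in Lemma 3.1(c).

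Chierichetti et al. [4] learn all Luce choice distributions to total variation error $\epsilon$ from $O(n\log n/\epsilon^2)$ comparisons. Our sampler begins, as their algorithm does, by sorting approximately and forming clusters.

## 3 An Axiomatic Approach for Defining a Fully Stable Model from Comparisons

We first state the desired properties.

**Definition 3.1** *A model $\mathcal D$ is* fully stable *if, for all finite $V'\subseteq V$, restricting a sample of $\mathcal D(V)$ to $V'$ gives a sample of $\mathcal D(V')$.*

**Definition 3.2** *A family $\mathcal D_s$ is* symmetric *if reversing a sample of $\mathcal D_s(V)$ gives a sample of $\mathcal D_{-s}(V)$. It has* strict complete consensus *(cf. [5]) if, whenever $s(u)>s(v)$ and $v\prec_\pi u$, exchanging $u$ and $v$ strictly increases the probability of $\pi$. The two items need not be adjacent.*

**Definition 3.3** *A* comparison sampler *for $\mathcal D_s$ receives $V$ but not $s$. It requests comparisons within $V$, and for every $s$ it halts almost surely with an output of law exactly $\mathcal D_s(V)$. Its* cost *is the supremum over $s$ of its expected number of comparisons.*

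Only comparisons are counted. A sampler may compute with real numbers and draw from any law that does not depend on $s$.

We now identify a class of noise laws that admit efficient samplers. Let $\mathrm{LL}(a)$ be the log-logistic law on $(0,\infty)$ given by $\Pr[z>t]=a/(a+t)$. It is $\mathrm{LL}(1)$ scaled by $a$.

**Definition 3.4** *A* selection scheme *randomly assigns to each $u\in V$ an integer $N_u\ge1$ and a rule that selects one of $N_u$ distinct numbers using only their relative order. These assignments may be dependent, but their law does not involve $s$. Applying the rules to fresh independent $\mathrm{LL}(1)$ variables gives the scheme's* noise vector *$(\tau_u)_{u\in V}$.*

Write $[a:b]$ for a coin that shows a win with probability $a/(a+b)$, and put $a\|b=(1/a+1/b)^{-1}$. All counts in the next lemma are expectations.

**Lemma 3.1**

*(a) From coins with winning probabilities $p,q$, we can flip $[p:q]$ using $2/(p+q)$ flips. For known $M>0$, we can flip $[Ma:b]$ using at most*
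$$\frac{2(1+M)(a+b)}{Ma+b}\le 2\big(1+a/b+\min\{M,b/a\}\big)$$
*flips of $[a:b]$.*

*(b) For an integer $k\ge1$, we can flip $[a^k:b^k]$ using $O(k^2)$ flips of $[a:b]$.*

*(c) Call one flip each of $[a:c]$ and $[b:c]$ a round. We can flip $[a+b:c]$ in at most $1+b/c$ rounds, and $[a\|b:c]$ in at most $1+c/b$ rounds.*

*(d) For known $M\in(0,\infty]$, we can generate $\min\{z/b,M\}$, with $z\sim\mathrm{LL}(a)$, using at most $(1+b/a)(1+\min\{a/b,M\})$ flips of $[a:b]$.*

**Proof** (a) Repeatedly choose one of the two coins uniformly and flip it, and report which coin wins first. For the second claim, race the probabilities $\frac M{1+M}\frac a{a+b}$ and $\frac1{1+M}\frac b{a+b}$.

(b) Flip until one side leads by $k$. This is gambler's ruin.

(c) For the sum, repeat the round if both flips win. Otherwise report a win exactly when one of them wins. The odds are $(ac+bc):c^2$, and each round stops with probability at least $c/(b+c)$. For $a\|b$, interchange wins and losses.

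(d) Put $p=a/(a+b)$ and $q=1-p$. Flip at the points of a Poisson process of rate one. The times $t_+$ and $t_-$ of the first win and the first loss are independent exponentials with rates $p$ and $q$. Hence $t_-/t_+\sim\mathrm{LL}(a/b)$. Its minimum with $M$ is known at the stopping time $\max\{t_+,\min\{t_-,Mt_+\}\}$. The expected number of flips equals the mean of this time, which is at most $1/p+\min\{1/q,M/p\}$. ∎

**Lemma 3.2** *Let $\lambda_u>0$ be unknown, and suppose each coin $[\lambda_u:\lambda_v]$ costs one comparison. For any selection scheme, put $N=\sum_uN_u$ and $\tau^*=\max_u\tau_u$. The order of the numbers $\lambda_u\tau_u$ can be sampled exactly with*
$$O\big(n\log^3n+\log^2n\;\mathbb EN+\log n\;\mathbb E[N\tau^*]\big)$$
*expected comparisons. The implied constant is absolute.*

**Proof** A comparison of an item with itself is implemented by a fair coin.

*Step 1: markers.* Let $k=\lceil A\ln n\rceil$, where $A$ is a large absolute constant. Run QuickSort with the coins $[\lambda_u^k:\lambda_v^k]$, placing losers first. The first item of the resulting list is the first *marker*.

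Scan the rest of the list. If $r$ is the latest marker and $u$ is the next item, flip $[\lambda_u^k:(4\lambda_r)^k]$, and make $u$ a marker if it wins. By Lemma 3.1(a,b) and [2], this step costs $O(n\log^3n)$.

Let $w_1,\dots,w_m$ be the weights $\lambda$ of the markers. Let $\iota(u)$ be the index of the last marker at or before $u$. Let $\Delta\ge1$ be the least number with the following two properties:

- $\lambda_u\le\Delta\lambda_v$ whenever $u$ is listed before $v$;
- in each test of $\lambda_u$ against $4\lambda_r$, the losing quantity is at most $\Delta$ times the winning one.

Ailon's pair identity and a union bound give $\Pr[\Delta>x]\le n^2x^{-k}$ for $x\ge1$. We also have $w_{j+1}\ge4w_j/\Delta$ and $\lambda_u\le4\Delta w_{\iota(u)}$.

Put $d=\lceil\log_2(n+1)\rceil$. Set $Q=100$ if $\Delta\le2$, and $Q=100n(1+\Delta)^d$ otherwise. In the first case the marker weights at least double at each step. In both cases,
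$$\sum_{i\le j}w_i\le Qw_j,\qquad \sum_{i\ge j}\frac1{w_i}\le\frac Q{w_j},\qquad
\begin{cases}\lambda_u\le Qw_j&\text{if }\iota(u)\le j,\\ \lambda_u\ge w_j/Q&\text{if }\iota(u)\ge j.\end{cases}\tag{1}$$
When $\Delta>2$ we have $Q\le\Delta^{O(\log n)}$. Hence any prescribed fixed moment of $Q$ is $O(1)$ once $A$ is large enough.

*Step 2: descent.* Draw the selection scheme. Imagine that each $u$ owns $N_u$ *particles*, with independent hidden values $\xi\sim\mathrm{LL}(\lambda_u)$. The particle selected by its rule has value $\lambda_u\tau_u$. We reveal information about the particles one answer at a time, drawing each answer from its conditional law.

Arrange the marker indices in a balanced binary search tree, of depth at most $d$. Its external leaves are the *cells* $0,\dots,m$, with cell $j$ between indices $j$ and $j+1$. A particle carries a hidden coordinate $z$ with conditional law $\mathrm{LL}(a)$. Initially $z=\xi$ and $a=\lambda_u$. At node $i$ it moves as follows:
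$$\begin{array}{lll}
z>w_i:&\text{go up (to larger indices)},&z\leftarrow z-w_i,\quad a\leftarrow a+w_i;\\[2pt]
z<w_i:&\text{go down},&z\leftarrow(1/z-1/w_i)^{-1},\quad a\leftarrow a\|w_i.
\end{array}$$
The direction is a flip of $[a:w_i]$. The new coordinate has the stated conditional law because
$$\Pr[z-w>t\mid z>w]=\frac{a+w}{a+w+t}.\tag{2}$$
For downward moves, apply (2) to $1/z\sim\mathrm{LL}(1/a)$.

Both coordinate changes are increasing and depend only on the node. So the hidden values are ordered first by cell and then by final coordinate. This holds even if Step 1 ordered the markers badly.

The number $a$ is unknown, but we can flip $[a:w_l]$ by applying Lemma 3.1(c) recursively along the particle's path. We need this when the particle is at node $l$, or in cell $l-1$ or $l$. In these cases its upward moves were at indices $i\le l$, and its downward moves were at indices $i\ge l$. The expected numbers of rounds are therefore at most $1+w_i/w_l$ and $1+w_l/w_i$, respectively.

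Each of these factors is at most $1+\Delta$, and is at most $1+2^{-|i-l|}$ when $\Delta\le2$. Their product is at most $Q$. By Wald's identity,
$$\text{one flip of }[a:w_l]\text{ costs at most }(d+1)Q.\tag{3}$$
We send all particles to their cells in this way.

*Step 3: inside a cell.* In cell $j$, write $L=w_j$ and $R=w_{j+1}$ when these exist. Call a particle of $u$ in this cell *low* if $\iota(u)\le j$, and *high* otherwise. Cell $0$ has no low particles, and cell $m$ has no high ones.

An upward move adds $w_i$ to $a$, and a downward move adds $1/w_i$ to $1/a$. The path to cell $j$ goes up only at indices at most $j$, including $j$ if $j\ge1$. It goes down only at larger indices, including $j+1$ if $j<m$. So (1) gives
$$L/Q\le a\le QR,\qquad a\le2QL\ \text{ if low},\qquad a\ge R/(2Q)\ \text{ if high}.\tag{4}$$
We process the cells in increasing order, as follows.

1. Reveal $z/L$ for every low particle, by Lemma 3.1(d). This is done for all cells at the outset.
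2. On reaching cell $j$, we know the order of all particles belonging to any one item $u$ with $\iota(u)\le j$. Indeed, its high particles lie in cells already processed. We thus know its selected particle. Let $M$ be the largest $z/L$ among the *selected low* particles in cell $j$, or $0$ if there are none.
3. If $M=0$, reveal $z/R$ for each high particle. If $M>0$, reveal $\min\{z/L,M\}$ for each high particle. For those with $z>ML$, also reveal $(z-ML)/(R+ML)$.

For the last operation, (2) gives $z-ML\sim\mathrm{LL}(a+ML)$, so Lemma 3.1(d) requires the coin $[a+ML:R+ML]$. Put $q=R/(a+R)$ and $\eta=ML/(ML+R)$. Then
$$\eta q+(1-\eta)(1-q)=q\,\frac{a+ML}{R+ML}.$$
One flip of $[a:R]$ and one of $[ML:R]$ produce a coin with the probability on the left. Racing it against $q$ gives the required coin in at most $2/q$ expected rounds.

These operations order all low particles of a cell, and also all its high particles. The only unresolved pairs consist of a low and a high particle both above $ML$. Such a low particle is not selected. So the selected particles are completely ordered, and we output that order.

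*Step 4: exactness and cost.* Each question concerns a single particle and is determined by earlier answers. The particles therefore remain conditionally independent, with the laws used above. By induction, the generated answers have the same joint law as in the imagined experiment. This proves exactness, and lets us bound the expected cost within that experiment.

By (4) and Lemma 3.1(d), a low particle needs $Q^{O(1)}$ expected flips of the coins in (3). A high particle needs as many when $M=0$. When $M>0$, Lemma 3.1(a,d), together with (4) and $L\le QR$, bounds its expected number of such flips and direct comparisons by
$$Q^{O(1)}\big(1+\min\{M,R/L\}\big).$$

Consider the selected low particle that defines $M$. Its coordinate is $z=ML$, and its value is $\xi=\lambda_u\tau_u\le QL\tau^*$. Undoing its moves gives
$$\frac1\xi\le\frac1z+\sum_{i>j}\frac1{w_i}\le\frac{2Q}{\min\{z,R\}}.$$
Thus $\min\{M,R/L\}\le2Q^2\tau^*$.

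Including the descents, the conditional expected costs sum to at most $Q^{O(1)}N(d^2+d\tau^*)$. The variable $Q$ is independent of $(N,\tau^*)$. Choosing $A$ for the required moment of $Q$ finishes the proof. ∎

It remains to find a noise law that has logistic differences, needs few particles, and has a small maximum.

## 4 The New Ranking Model

A Gumbel variable is, up to a shift, a sum of centered independent exponentials with rates $1,2,3,\dots$. We modify this classical representation at the rates in $J=\{16^i:i\ge2\}$. Each of those terms is replaced by one of the opposite sign, truncated at a random level shared by all items. The change of sign will supply a small selection scheme, and the truncation will keep the maximum small.

For $i\ge2$, put $C_i=2^i$ and $B_i=16^i-2^i$. The model $\mathrm{ST}_s$ (for *shared truncation*) ranks $V$ as follows.

1. Draw a fair sign $\varepsilon$ and, independently for each $i\ge2$, a number $\rho_i>1$ with density proportional to $(1-\rho^{-B_i})^2\rho^{-C_i-1}$.
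2. Given these, draw the following independently for each $u\in V$:
   - $H_u>0$ with density proportional to $e^{-t^2}$;
   - $Y_u=\exp\big(-\sum_{j\ge2\text{ even},\,j\notin J}(E_{j,u}-1)/j\big)$, where the $E_{j,u}$ are independent standard exponentials;
   - for each $i\ge2$, $P_{i,u}\in[1,\rho_i]$ with density $B_ip^{-B_i-1}/(1-\rho_i^{-B_i})$.
3. Put $\tau_u=H_uY_u\prod_iP_{i,u}$, and sort the utilities $s(u)+\varepsilon\ln\tau_u$ in decreasing order.

The series defining $Y_u$ converges almost surely because its variances are summable. Taking Laplace transforms shows that $\ln\rho_i$ is a sum of independent exponentials with rates $C_i$, $C_i+B_i$ and $C_i+2B_i$. Since $C_i\ge4$ and $\sum_i1/C_i<\infty$,
$$\Pi:=\prod_i\rho_i\ \text{ has }\ \mathbb E\,\Pi^3<\infty,\qquad\text{and}\qquad\Pr[\ln\rho_i<x]\le C_ix.\tag{5}$$
In particular $\tau_u$ is finite.

**Theorem 4.1** *For every universe $U$ and every score function $s$:*

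1. *$\mathrm{ST}_s$ is fully stable and symmetric.*
2. *$\Pr[u\prec v]=p_{uv}$ for all distinct $u,v$. In particular, the pivot condition holds.*
3. *$\mathrm{ST}_s$ has strict complete consensus. Its modes are exactly the rankings by nonincreasing score.*
4. *$\mathrm{ST}_s$ has a comparison sampler of cost $O(n\log^4n)$.*

**Proof (of Theorem 4.1, parts 1–3):** The joint law of the utilities of a subset does not depend on the other items. This is full stability. Negating the utilities replaces $(s,\varepsilon)$ by $(-s,-\varepsilon)$, which proves symmetry.

For part 2, we compute the characteristic function of $\ln\tau_u-\ln\tau_v$. Integrating out $\rho_i$ shows that $(\ln P_{i,u},\ln P_{i,v})$ has density on $(0,\infty)^2$ proportional to
$$e^{-B_i(x+y)-C_i\max\{x,y\}}=e^{-(2B_i+C_i)\min\{x,y\}}\,e^{-16^i|x-y|}.$$
Their difference is therefore Laplace, and contributes the factor $(1+t^2/j^2)^{-1}$ with $j=16^i$. The $Y$'s contribute the same factor for every other even $j$. The $H$'s contribute
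$$\frac1\pi\Big|\Gamma\Big(\frac{1+\mathrm it}2\Big)\Big|^2=\frac1{\cosh(\pi t/2)}=\prod_{j\text{ odd}}(1+t^2/j^2)^{-1}.$$
The full product is $\pi t/\sinh(\pi t)$, the characteristic function of the standard logistic law. This proves part 2.

For part 3, we use the classical likelihood ratio argument (see [5]). Condition on $\varepsilon$ and all $\rho_i$. The noises $\varepsilon\ln\tau_u$ are now i.i.d. Each is a convergent sum of independent log-concave variables, so their density $f$ is log-concave.

The density of $\ln H_u$ is proportional to $\exp(x-e^{2x})$. It is positive on the real line, and bounded and holomorphic for $|\operatorname{Im}x|<\pi/8$. Hence $f$ is positive and real analytic. As $\ln f$ cannot be affine on the whole line, it is strictly concave. For $x>y$ and $s(u)>s(v)$, it follows that
$$f(x-s(u))f(y-s(v))>f(x-s(v))f(y-s(u)).$$
Multiply by the densities of the other items, integrate over decreasing utility vectors, and remove the conditioning. This proves strict complete consensus. Exchanging items of equal score leaves the probability unchanged, so the statement about modes follows. ∎

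Part 4 requires a selection scheme for $(\tau_u)$. The scheme may depend on $n$, although the model does not. The main step extracts from each item an independent factor with a rational density. For a fixed truncation level, our deconvolution gives only a signed measure. Averaging over the shared level makes it positive.

**Lemma 4.1** *Fix $i\ge2$ with $B=B_i\ge\ln n$, and put $C=C_i$ and $K=64B$. Condition on $\rho=\rho_i\ge\rho_0:=n^{1/B}$. Then $(H_uP_{i,u})_{u\in V}$ has the law of $(c_uT_u)_{u\in V}$, where the $T_u>0$ are i.i.d. with density proportional to $1/(1+t^K)$ and are independent of the positive random vector $(c_u)$. Moreover,*
$$\mathbb E\big[c_u^{3/2}+c_u^{-3/2}\big]=O\big(\mathbb E[\rho^{3/2}\mid\rho\ge\rho_0]\big).$$

**Proof** Put $\theta=2\pi/K$ and
$$h(t)=e^{-t^2\cos\theta}\,\frac{\sin(t^2\sin\theta)}{\sin\theta}.$$
For purely imaginary $z$, the gamma and beta integrals give
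$$\int_0^\infty t^zh(t)\,dt=\frac{\Gamma(\frac{1+z}2)\sin\frac{\pi(1+z)}K}{2\sin\theta},\qquad
\int_0^\infty\frac{t^z\,dt}{1+t^K}=\frac{\pi/K}{\sin\frac{\pi(1+z)}K}.$$
Let $\bar h=h/\int h$. By uniqueness of Fourier transforms, the multiplicative convolution of the signed density $\bar h$ with the law of $T_u$ is the law of $H_u$. Also $\int h\ge\sqrt\pi/4$, so $|\bar h(t)|\le3t^2e^{-t^2/2}$.

Let $\nu_\rho$ be the multiplicative convolution of $\bar h$ with the law of $P_{i,u}$ given $\rho$, and let $\mu=\mathbb E\,\nu_\rho^{\otimes n}$. This is a finite signed measure of mass one. Its convolution with the law of $(T_u)$ is the law of $(H_uP_{i,u})$.

It suffices to prove $\mu\ge0$, for then we may take $(c_u)\sim\mu$. Each marginal is $\mathbb E\nu_\rho$, so the moment bound follows from the bound on $|\bar h|$ and from $1\le P_{i,u}\le\rho$.

Define
$$g(t)=t^Bh(t),\qquad G(c)=\int_0^c|g|,\qquad \alpha(c,\rho)=\frac1{G(c)}\int_{c/\rho}^cg\ \in[-1,1].$$
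The density of $\nu_\rho$ is a positive constant times $c^{-B-1}(1-\rho^{-B})^{-1}\int_{c/\rho}^cg$. So the density of $\mu$ at $(c_u)$ has the sign of
$$S=\int_{\rho_0}^\infty(1-\rho^{-B})^{2-n}\rho^{-C-1}\prod_u\alpha(c_u,\rho)\,d\rho.\tag{6}$$
Since $\rho^{-B}\le1/n$, the first factor in the integrand lies in $[1,e]$.

Put $b=\sqrt B$ and $\phi(t)=t^{B+2}e^{-t^2\cos\theta}$. Note that $B\ge252$ and $C\le b/3$. We have $|g|\le\phi$ everywhere. On $(0,4b]$ we have $t^2\sin\theta\le\pi/2$, so $g\ge\phi/2$ there. For $t\ge3b/2$ we have $(\ln\phi)'(t)\le-t$. Consequently, for $y\ge x\ge3b/2$,
$$\phi(y)\le\phi(x)e^{-(y^2-x^2)/2},\qquad\int_x^\infty\phi\le\phi(x)/x.$$
We need three estimates.

(A) *If $c,x\ge3b$, then $\int_x^\infty|g|\le e^{-x^2/4}G(c)$.* Integration over $[2b-1,2b]$ gives $G(c)\ge\phi(2b)/2$. On the other hand, $\phi(x)/x\le\frac12\phi(2b)e^{-(x^2-4b^2)/2}$, and $x^2\ge8b^2$.

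(B) *If $\alpha(c,\rho)<0$, then $c>4b$ and $c/\rho>3b$.* The first assertion holds because $g>0$ on $(0,4b]$. If $c>4b$ and $c/\rho\le3b$, then
$$\int_{c/\rho}^cg\ge\frac{\phi(3b+1)}2-\frac{\phi(4b)}{4b}>0.$$

(C) *If $\rho\ge\max\{c,8\}$, then $\alpha(c,\rho)\ge1-1/(2n)$.* Let $x=c/\rho\le1$. Then
$$G(x)\le\frac{x^{B+3}}{B+3},\qquad G(c)\ge G(8x)\ge\frac{e^{-64}(8x)^{B+3}}{2(B+3)},$$
so $G(x)/G(c)\le e^{-B}/4$. The negative part of $g$ on $(0,c)$ vanishes if $c\le4b$. Otherwise its integral is at most $e^{-4B}G(c)$, by (A). Thus $\alpha(c,\rho)\ge1-e^{-B}/4-2e^{-4B}\ge1-1/(2n)$.

Now let $c_*=\max_uc_u$. If $c_*\le4b$, then $S\ge0$ by (B). Otherwise $c_*>8>\rho_0$. By (C), the range $\rho\ge c_*$ contributes at least $c_*^{-C}/(2C)$ to (6).

By (B), the integrand can be negative only when $x=c_*/\rho>3b$. There, (A) bounds the absolute value of the product by $|\alpha(c_*,\rho)|\le e^{-x^2/4}$. Since $C\le x/9$ in this range, the total negative contribution has absolute value at most
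$$e\,c_*^{-C}\int_{3b}^\infty x^{C-1}e^{-x^2/4}\,dx\le e\,c_*^{-C}\int_{3b}^\infty e^{-x^2/8}\,dx\le e^{1-B}c_*^{-C}<\frac{c_*^{-C}}{2C}.$$
Hence $S>0$. ∎

The next lemma turns the extracted factor into a selection rule. It uses an expansion with nonnegative coefficients in $x$ and $1-x$, as is usual for Bernoulli factories [11]. It also uses the known stability of the log-logistic law under geometric minima and maxima [15].

**Lemma 4.2** *Let $T>0$ have density proportional to $1/(1+t^K)$, where $K\ge2$ is an integer, and let $\sigma>0$. Then $\sigma T$ is the noise of a one-item selection scheme with $\|N\|_2=O(K^{3/2}\max\{\sigma,1/\sigma\})$.*

**Proof** Write $x=T/(1+T)$ and $y=1-x$. The density of $x$ is $\kappa y^{K-2}/(x^K+y^K)$, where $\kappa\le2$. This density is at most $8$.

Consider a walk from $0$ that steps up with probability $x$ and down with probability $y$, stopped at $\pm K$. Let $W_m$ count its paths that stop at $K$ after $K+2m$ steps. It stops at $K$ with probability $x^K/(x^K+y^K)$, so
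$$\frac{\kappa y^{K-2}}{x^K+y^K}=\sum_{m\ge0}\kappa W_m\,x^my^{m+K-2}.$$
This is a mixture of beta densities. Given the mixing index $m$, the variable $T$ is the $(m+1)$st smallest of $2m+K-1$ independent $\mathrm{LL}(1)$ variables.

Conversely, given $x$, the index $m$ has probability $W_m(xy)^m(x^K+y^K)$. So $D=K+2m$ is distributed as the duration of the walk. From every starting point, the expected duration is $O(\min\{K^2,K/|2x-1|\})$. By the Markov property, the second moment is at most twice the square of the largest such expectation. Integrating over $x$ gives $\mathbb ED^2=O(K^3)$.

To obtain $\sigma T$, replace each $\mathrm{LL}(1)$ variable by an $\mathrm{LL}(\sigma)$ variable. If $\sigma\le1$, take the minimum of a geometric number, of mean $1/\sigma$, of $\mathrm{LL}(1)$ variables. Its tail is
$$\sum_{r\ge1}\sigma(1-\sigma)^{r-1}(1+t)^{-r}=\frac\sigma{\sigma+t}.$$
If $\sigma>1$, take instead the maximum of a geometric number of mean $\sigma$, as follows by passing to reciprocals. The resulting rule uses only relative order. Minkowski's inequality, conditional on $m$, gives the bound on $N$. ∎

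**Proof (of Theorem 4.1, part 4):** Let $I$ be the least $i\ge2$ such that $B_i\ge\ln n$ and $\rho_i\ge n^{1/B_i}$. Put $K=64B_I$.

Let $i_0$ be the least $i\ge2$ with $8^i\ge2\ln n$. For $l\ge0$ we have $B_{i_0+l}\ge\ln n$, and by (5) the index $i_0+l$ fails the second condition with probability at most $8^{-l}$. Independence gives $\Pr[I>i_0+l]\le8^{-l(l+1)/2}$. Since $16^{i_0}=O(\log^{4/3}n)$,
$$\|K\|_p=O(\log^{4/3}n)\quad\text{for every fixed }p.\tag{7}$$

Given $I=i$, the $\rho_l$ remain independent, and $\rho_i$ is conditioned exactly as in Lemma 4.1. Thus $(\tau_u)$ has the law of $(\sigma_uT_u)$, where
$$\sigma_u=c_uY_u\prod_{l\ne I}P_{l,u}$$
and, given $I$, the $T_u$ are i.i.d. and independent of $(\sigma_u)$. Draw $I$ and $(\sigma_u)$, and then apply Lemma 4.2 independently to each item. This is a selection scheme whose noise vector has exactly the law of $(\tau_u)$.

We bound its size and its maximum. For $p>-2$, each factor $e^{p/j}/(1+p/j)$ with $j\ge2$ is at least one. Hence, with $\gamma$ denoting Euler's constant,
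$$\mathbb EY_u^p\le\prod_{j\ge2\text{ even}}\frac{e^{p/j}}{1+p/j}=e^{\gamma p/2}\,\Gamma(1+p/2).\tag{8}$$
Together with Lemma 4.1, this gives $\mathbb E[\sigma_u^{3/2}+\sigma_u^{-3/2}\mid I]=O(\mathbb E[\Pi^{3/2}\mid I])$. By Lemma 4.2, Cauchy–Schwarz, (5) and (7),
$$\mathbb EN_u^{3/2}=O\big(\mathbb E[K^{9/4}\Pi^{3/2}]\big)=O(\log^3n).$$
Therefore $\|N\|_{3/2}=O(n\log^2n)$.

Next, (8) and the Gaussian moments give $\|H_uY_u\|_p=O(p)$ for $p\ge1$. Taking $p=3+\ln n$ yields $\|\max_uH_uY_u\|_3\le n^{1/p}O(p)=O(\log n)$. We have $\tau^*\le\Pi\max_uH_uY_u$, and the two factors are independent. So $\|\tau^*\|_3=O(\log n)$.

Hölder's inequality now gives $\mathbb E[N\tau^*]=O(n\log^3n)$. The bound in Lemma 3.2 is therefore $O(n\log^4n)$.

Finally, draw $\varepsilon$ and set $\lambda_u=e^{\varepsilon s(u)}$. One comparison, read backwards if $\varepsilon=-1$, is a flip of $[\lambda_u:\lambda_v]$. The utility of $u$ equals $\varepsilon\ln(\lambda_u\tau_u)$. Thus the order supplied by Lemma 3.2 determines an exact sample of $\mathrm{ST}_s(V)$. ∎

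## 5 Comparison of Models

Parts 1–3 of Theorem 4.1 alone are easy to achieve: take an even mixture of Plackett–Luce and its mirror image, which chooses losers successively with weights $e^{-s}$. The contribution of the theorem is to achieve them together with part 4. We now show that the classical models cannot do this.

**Proposition 5.1** *No Thurstonian model with i.i.d. additive noise and pair probabilities $p_{uv}$ has a comparison sampler of cost $n^{1+o(1)}$.*

**Proof** Suppose there is a sampler of cost $c(n)\le n^{1+o(1)}$. Call a finite sequence of queries and answers, together with an output, a *run*. Its probability is the product of its answer probabilities and a factor independent of $s$.

Shift the noise $X$ to have median zero. For $x\ge0$, put $F_+(x)=\Pr[X>x]$ and $F_-(x)=\Pr[X<-x]$. The difference $X-X'$ of two independent copies is logistic. Hence $F_\pm(0)=1/2$ and $F_\pm(x)\le2e^{-x}$.

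Give $m$ items the score $g=x+y$ and $m$ items the score $0$. Call an output an *upset* if it puts a lower-scored item ahead of a higher-scored one. A run of positive probability that outputs an upset must contain a win of a lower-scored item over a higher-scored one. Otherwise its probability would not decrease as $g\to\infty$. So an upset has probability at most $e^{-g}c(2m)$.

If $\min\{F_+(x),F_-(y)\}>0$, take $m$ to be the ceiling of its reciprocal. An upset then has probability at least $(1-1/e)^2$. It follows that
$$\min\{F_+(x),F_-(y)\}\le e^{-(1-o(1))(x+y)}\qquad\text{as }x+y\to\infty.\tag{9}$$

For integers $h\ge1$, splitting according to the value of $X$ gives
$$\tfrac12e^{-h-1}\le\Pr[X-X'>h+1]\le3\sum_{x=0}^hF_+(x)F_-(h-x).$$
Some term of the sum is at least $e^{-h-o(h)}$. By (9), its larger factor is at least $e^{-o(h)}$, so the argument of that factor is $o(h)$.

Fix $0<\eta<1/10$. For every large $h$, we conclude that one tail $F\in\{F_+,F_-\}$ satisfies $F((1-\eta)h)\ge e^{-(1+\eta)h}$. By (9), the other tail is at most $e^{-(1+2\eta)h}$ at $4\eta h$. By monotonicity, the tails cannot exchange these roles between $h$ and $h+1$. Letting $\eta\to0$ shows that one tail decays faster than every exponential. After a reflection, we may assume that it is $F_-$.

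Take a run of positive probability at $s\equiv0$. Let $\pi$ be its output, and suppose $u$ loses $t_u$ comparisons in it. Raising only $s(u)$ to $g$ multiplies its probability by at least $e^{-gt_u}$. But $\pi$ then has probability at most
$$F_-(g/2)+F_+(g/2)^{\pi(u)-1}.$$
Letting $g\to\infty$ gives $t_u\ge(\pi(u)-1)/2$. The run therefore makes at least $n(n-1)/4$ comparisons, a contradiction. ∎

The mixture above fails for a similar reason. Starting from a run at $s\equiv0$, raise $s(u)$ to $g$ and lower $s(v)$ to $-g$. The output $\pi$ has probability at most $e^{-g(\pi(u)-1)}$ under Plackett–Luce, and at most $e^{-g(n-\pi(v))}$ under its mirror image. So the numbers of comparisons involving $u$ and involving $v$ sum to at least $\min\{\pi(u)-1,n-\pi(v)\}$. Pairing the items in the middle third of $\pi$ gives $\Omega(n^2)$ comparisons.

| Model | Stable on | Symmetric | Cost of exact sampling |
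|---|---|---|---|
| QuickSort [1] | pairs, but not triples | yes | $O(n\log n)$ |
| Thurstonian with logistic pairs | all subsets | depends on the noise | never $n^{1+o(1)}$ |
| Plackett–Luce mixed with its mirror image | all subsets | yes | $\Omega(n^2)$ |
| $\mathrm{ST}_s$ | all subsets | yes | $O(n\log^4n)$ |

All these models agree on pairs, so their scores can be fitted to comparison data by the same logistic regression.

Any sampler with pair probabilities $p_{uv}$ sorts correctly with probability tending to one as the score gaps grow. The usual information bound therefore gives cost $\Omega(n\log n)$, and Theorem 4.1 is optimal up to a factor $\log^3n$. Our constants are large, and we have not bounded the computation performed between comparisons. Whether full stability is possible at cost $O(n\log n)$ remains open.
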